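# Worst-case gaps between invariance entropy and its upper bounds from invariant partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tomar, Kawan and Zamani bound invariance entropy from above by two graph quantities attached to an invariant partition, and leave the size of the error open. We show that, in the worst case, even the best partition hardly improves on the trivial bound $\log N$, where $N$ is the least number of cells of a one-step invariant partition.

Given $N\ge2$, $\tau_0$ and $\varepsilon>0$, we construct a smooth scalar deterministic system with finitely many inputs and invariance entropy at most $\varepsilon$. Every invariant partition with time step at most $\tau_0$ yields a bound of at least $\log N-\varepsilon$.

In the uncertain case, we study a family of fully actuated linear systems built from a polytope with $N$ vertices. Their entropy tends to zero as the input set shrinks. For small input sets, the best partition bound is $\log\log N-\log\log\log N+O(1)$ in the plane and $\Theta(\log\log N)$ in dimension three. It exceeds $\log N-1$ for cyclic polytopes in every dimension $d\ge4$.

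## 1. Introduction

When a feedback loop is closed over a digital network, only finitely many bits reach the controller in each time step. The least average rate at which a compact set $Q$ can be kept invariant is described by the *invariance entropy* (IE) of $Q$. Formulas for the IE are known only for special classes of systems, which makes numerical bounds important.

Tomar, Kawan and Zamani [1] proposed two such bounds. Both start from an *invariant partition*, a finite partition of $Q$ with an admissible input, or input sequence, for each cell. For deterministic systems, they bound the entropy of the closed loop through the spectral radius of a graph. For uncertain systems, they prove that the entropy of the partition is the maximum cycle mean of a graph with one node per cell. In their experiments, the bounds have the order of magnitude of the IE. They leave open how large the gap can be and how to select a partition of least entropy.

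In this paper, we bound from below what any selection can achieve. If $Q$ has a one-step invariant partition with $N$ cells, then $\log N$ bounds the IE with no graph computation at all. We show that both procedures can be forced to return nearly this value while the IE is arbitrarily small. The lower bounds allow any finite number of cells, of any shape, with any admissible inputs.

For deterministic systems, Theorem 1 gives a smooth scalar example in which all partitions with time step up to a prescribed $\tau_0$ yield at least $\log N-\varepsilon$. The example depends on $\tau_0$, has a finite input set, and is not invertible.

For uncertain systems, linear dynamics suffice. We take the system matrix $\frac12I$, full actuation, and state, input and disturbance sets that are suitable multiples of one polytope $P\subset\mathbb R^d$ with $N$ vertices. The IE tends to zero as the input set shrinks. For all sufficiently small input sets, Theorem 2 and Proposition 1 give the following values.

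| $d$ | $P$ | best maximum cycle mean |
|---|---|---|
| $1$ | interval | $1$ |
| $2$ | any polygon, $N\ge4$ | $\log\log N-\log\log\log N+O(1)$ |
| $3$ | any polytope | $\Theta(\log\log N)$ |
| $\ge4$ | cyclic polytope | between $\log(N+1)-1$ and $\log N$ |

Thus the additive error is unbounded already for planar linear systems. The lower bounds survive small perturbations of the dynamics with convex successor sets, after a slight enlargement of $Q$ (Proposition 2).

**Brief literature review.** Entropy notions for invariance of deterministic systems originate in [2, 3]. Their description by invariant partitions with arbitrary time step can be found in [4]. The version for uncertain systems is due to [5, 6] and uses covers, whose elements may overlap. The deterministic procedure of [1] builds on the algorithm of [7]. More recent work treats the learning of partitions with few input sequences [8], and counterexamples concerning strict invariance entropy and its semicontinuity [9].

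**Related work.** The closest results are in [6] and [10]. The paper [6] proves a volume lower bound for uncertain linear systems and shows that static coders lose at most one bit in certain cases. Our linear family extends its Example 2 from an interval to polytopes. Zhong, Huang and Zou [10] extend the cycle-mean formula to quasi-invariant partitions, and give conditions under which a partition attains the IE of a finite set. We know of no earlier result showing an unbounded additive error for the best partition.

The proof of Theorem 1 adapts two ideas from computer science. One is Ohlmann's way of extracting a linear order from a memoryless strategy [11, proof of Thm. 3.3]. The other is the rounding of monotone branching programs by Meka and Zuckerman [12, Lem. 2.7]. We prove the versions that we need.

**Notation.** Logarithms have base $2$, and $[a;b]=[a,b]\cap\mathbb Z$. Juxtaposition of words denotes concatenation. Sums of sets are Minkowski sums. For nonempty compact convex sets, $A+C\subseteq B+C$ implies $A\subseteq B$; we call this *cancellation*. Faces of a polytope are nonempty and include the polytope itself. Standard facts on polytopes are taken from [13].

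## 2. Background on invariance entropy

Consider a deterministic system $x_{t+1}=f(x_t,u_t)$, $u_t\in U$, and a compact controlled invariant set $Q$. Let $r_{\rm inv}(\tau,Q)$ be the least size of a subset of $U^\tau$ that contains, for each $x\in Q$, a sequence keeping the trajectory of $x$ in $Q$ at times $0,\dots,\tau$. The IE is
$$h_{\rm inv}(Q)=\lim_{\tau\to\infty}\frac1\tau\log r_{\rm inv}(\tau,Q).$$

An *invariant partition* $\mathcal C=(\mathcal A,\tau,G)$ consists of a finite partition $\mathcal A$ of $Q$, a time step $\tau$, and a map $G:\mathcal A\to U^\tau$ such that $G(A)$ keeps all of $A$ in $Q$ for $\tau$ steps. Let $T_{\mathcal C}:Q\to Q$ be the resulting $\tau$-step map. Let $\mathcal W_\ell(T_{\mathcal C})\subseteq\mathcal A^\ell$ be the set of cell sequences of length $\ell$ followed by its orbits. Put
$$h^*(T_{\mathcal C})=\lim_{\ell\to\infty}\frac1\ell\log|\mathcal W_\ell(T_{\mathcal C})|,\qquad h_\tau(Q)=\inf_{\mathcal C}\frac1\tau h^*(T_{\mathcal C}),$$
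where the infimum is over invariant partitions with time step $\tau$.

By [4, Thm. 2.3], $h_{\rm inv}(Q)=\inf_\tau h_\tau(Q)$. Given $\mathcal C$, the first procedure of [1] returns a number that is at least $h^*(T_{\mathcal C})/\tau$, whichever refinement it uses. Write $N_{\min}(Q)$ for the least number of cells of an invariant partition with $\tau=1$. Since $r_{\rm inv}(\tau,Q)\le N_{\min}(Q)^\tau$ and $h^*(T_{\mathcal C})\le\log|\mathcal A|$,
$$h_{\rm inv}(Q)\le h_\tau(Q)\le\log N_{\min}(Q).\tag{1}$$

Now consider an uncertain system $x_{t+1}\in F(x_t,u_t)$. An *invariant cover* $(\mathcal A,G)$ is a finite cover of $Q$ by subsets, together with inputs $G(A)\in U$ such that $F(A,G(A))\subseteq Q$.

For $\mathcal J\subseteq\mathcal A^\tau$ and a proper prefix $\alpha$ of a member of $\mathcal J$, let $\operatorname{succ}(\alpha)$ be the set of $A$ for which $\alpha A$ is a prefix of a member of $\mathcal J$. The set $\mathcal J$ is *spanning* if

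- the successors of the empty word cover $Q$, and
- $\operatorname{succ}(\alpha)$ covers $F(A,G(A))$ whenever $\alpha$ ends in $A$.

Its *expansion number* is the maximum, over its members, of the product of $|\operatorname{succ}(\alpha)|$ over the $\tau$ proper prefixes $\alpha$. The entropy $\bar h(\mathcal A,G)$ is the exponential growth rate in $\tau$ of the least expansion number of a spanning set. The IE $\bar h_{\rm inv}(Q)$ is the infimum of $\bar h(\mathcal A,G)$ over all invariant covers.

If $\mathcal A$ is a partition, form the graph $\mathcal G$ on $\mathcal A$ in which $A$ has the out-neighbors
$$D(A)=\{A'\in\mathcal A: A'\cap F(A,G(A))\neq\emptyset\}.$$
Let $w^*_{\rm m}(\mathcal G)$ be the largest mean of $\log|D(A)|$ along a cycle of $\mathcal G$. By [1, Thm. 1], $\bar h(\mathcal A,G)=w^*_{\rm m}(\mathcal G)$. We denote the infimum of this number over all invariant partitions by $h_{\rm part}(Q)$. With $N_{\min}(Q)$ again the least number of cells,
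$$\bar h_{\rm inv}(Q)\le h_{\rm part}(Q)\le\log N_{\min}(Q).\tag{2}$$

## 3. Lower bounds: deterministic case

Our first result shows that the middle term of (1) can be close to the right-hand side while the left-hand side is close to zero.

**Theorem 1.** *Let $N\ge2$ and $\tau_0\ge1$ be integers and let $\varepsilon>0$. There are a finite set $U\subset\mathbb R$, a map $f:\mathbb R\times U\to\mathbb R$ that is $C^\infty$ in the state, and a compact controlled invariant interval $Q$ with $N_{\min}(Q)=N$, such that*
$$h_{\rm inv}(Q)\le\varepsilon\qquad\text{and}\qquad h_\tau(Q)\ge\log N-\varepsilon\quad\text{for all }\tau\le\tau_0.$$

In the construction, a controller with memory chooses one of polynomially many plans every $n$ steps and follows it. The state shows which plans are available, but need not show which one was being followed. A partition must therefore choose again every $\tau$ steps. We show that these choices generate at least half of all words of length $n$ over $N$ letters.

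### 3.1. The plans

Let $n$ be a multiple of $\tau_0!$ and let $\Lambda=[1;N]$. For $\tau\le\tau_0$, put $m=n/\tau$ and $\Gamma=\Lambda^\tau$. We identify $\Lambda^n$ with $\Gamma^m$ and call the elements of $\Gamma$ *blocks*. For a block $b$ and a set $Z$ of words, write $b^{-1}Z=\{z:bz\in Z\}$.

A set $Y\subseteq\Lambda^n$ is *$\tau$-monotone* if there are families $\mathcal Y_0,\dots,\mathcal Y_m$ such that

- $\mathcal Y_j$ consists of subsets of $\Gamma^{m-j}$ and is totally ordered by inclusion;
- $Y\in\mathcal Y_0$;
- $b^{-1}Z\in\mathcal Y_{j+1}$ for all $j<m$, $Z\in\mathcal Y_j$ and $b\in\Gamma$.

**Lemma 1.** *There is a nonempty set $\Pi\subseteq\Lambda^n$ with $|\Pi|=O(n^2\log n)$ such that, for every $\tau\le\tau_0$, every $\tau$-monotone set containing $\Pi$ has at least $N^n/2$ elements. The implied constant depends only on $N$ and $\tau_0$.*

*Proof.* A *program* for $\tau$ consists of an initial state in $[0;4n]$ and $m$ maps $[0;4n]\times\Gamma\to[0;4n]$. It reads the blocks of a word in order, using one map per block, and accepts if it ends in state $4n$. The number of programs for all $\tau\le\tau_0$ together is at most
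$$H=\tau_0(4n+1)^{1+n(4n+1)N^{\tau_0}}.$$
Let $k$ be the least integer with $H(3/4)^k<1$, so that $k=O(n^2\log n)$. Draw $k$ words independently and uniformly from $\Lambda^n$. By the union bound, with positive probability every program that accepts all of them accepts more than $3/4$ of $\Lambda^n$. Let $\Pi$ be the set of words in such an outcome.

Let $Y\supseteq\Pi$ be $\tau$-monotone. For $Z\in\mathcal Y_j$, let $\delta(Z)=|Z|/|\Gamma|^{m-j}$, and call $\lfloor4n\delta(Z)\rfloor$ the *class* of $Z$. Let $Z^+$ be the largest member of $\mathcal Y_j$ in the class of $Z$. Then
$$Z\subseteq Z^+,\qquad\delta(Z^+)\le\delta(Z)+\frac1{4n},$$
and $Z^+=Z$ if $j=m$.

For a word $b_0\cdots b_{m-1}$, define $Z_0=Y^+$ and $Z_{j+1}=(b_j^{-1}Z_j)^+$. For each $j$, the set $Z_j$ is determined by its class. The recursion therefore defines a program, with unused transitions chosen arbitrarily. It accepts exactly when $Z_m$ contains the empty word. If the word lies in $Y$, then $b_j\cdots b_{m-1}\in Z_j$ for all $j$ by induction. So the program accepts all of $\Pi$.

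For a uniformly random word, $b_j$ is independent of $Z_j$, and hence $\mathbb E\,\delta(b_j^{-1}Z_j)=\mathbb E\,\delta(Z_j)$. The acceptance probability thus satisfies
$$\frac34<\mathbb E\,\delta(Z_m)\le\delta(Y)+\frac m{4n}\le\delta(Y)+\frac14.\qquad\square$$

We fix such a set $\Pi$ and call its elements *plans*. A plan $q$ has letters $q_0,\dots,q_{n-1}$ and blocks $q^{(0)},\dots,q^{(m-1)}$.

### 3.2. The system

We define finite sets $\Theta_n,\dots,\Theta_0$ of *trees*. Let $\Theta_n=\{\circ\}$, with the convention $\operatorname{dom}\circ=\Pi$. For $t<n$, let $\Theta_t$ consist of all maps
$$\theta:\operatorname{dom}\theta\to\Theta_{t+1},\qquad\emptyset\ne\operatorname{dom}\theta\subseteq\Pi,$$
such that $q\in\operatorname{dom}\theta(q)$ for every $q\in\operatorname{dom}\theta$. Thus a tree offers a set of plans, and a plan remains on offer as long as it is followed. The members of $\Theta_0$ are the *roots*.

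The input set is $U=(\Lambda\times\Pi)\cup\{*\}$, identified with a finite subset of $\mathbb R$. The *letter* of the input $(a,q)$ is $a$. This input is *enabled* at $\theta\in\Theta_t$, $t<n$, if the set $\{p\in\operatorname{dom}\theta:p_t=a\}$ is nonempty. It then *selects* a member $p$ of this set: $q$ if possible, and otherwise the first member in a fixed enumeration of $\Pi$. The *successor* of $\theta$ is then $\theta(p)$.

List $\Theta_0\cup\dots\cup\Theta_{n-1}$ as $\theta_1,\dots,\theta_J$, with the $R$ roots first. Put
$$Q=[0,2J+1],\qquad I_i=(2i-1,2i),\qquad\langle\theta_i,s\rangle=2i-1+s.$$
The map $\rho(s)=1+(2R-1)s$ sends $(0,1)$ onto $(1,2R)$. This interval contains $I_1,\dots,I_R$ and meets no other $I_i$. For $u\ne*$, define the affine functions
$$g_{i,u}(s)=\begin{cases}\langle\theta',s\rangle&\text{if $u$ is enabled at $\theta_i$ with successor }\theta'\ne\circ,\\ \rho(s)&\text{if $u$ is enabled at $\theta_i$ with successor }\circ,\\ -1&\text{if $u$ is not enabled at }\theta_i.\end{cases}$$
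Let $\kappa=1/(4R)$. In the first two cases, $g_{i,u}([-\kappa,1+\kappa])\subseteq Q$.

Choose a smooth function $\beta:\mathbb R\to[0,1]$ that equals $1$ on $[0,1]$ and vanishes outside $[-\kappa,1+\kappa]$. Choose a smooth function $\beta_0$ that is positive on $(0,1)$ and zero elsewhere. Define
$$f(x,u)=\sum_{i=1}^J(\beta g_{i,u})(x-2i+1)\quad(u\ne*),\qquad f(x,*)=-\sum_{i=1}^J\beta_0(x-2i+1).$$
In each sum, the terms have disjoint supports. At a point of $I_i$, exactly the inputs enabled at $\theta_i$ keep the state in $Q$. The input $*$ sends every point outside $\bigcup_iI_i$ to $0$ and holds it there.

**Lemma 2.** *The set $Q$ is controlled invariant, $N_{\min}(Q)\le N$, and $h_{\rm inv}(Q)\le\frac1n\log|\Pi|$.*

*Proof.* Fix $q\in\Pi$. At every tree $\theta_i$, one of the $N$ inputs $(a,q)$, $a\in\Lambda$, is enabled. Since $Q$ is an interval containing $0$, this input maps the whole support of the $i$-th term into $Q$. Points outside all supports are mapped to $0$. This proves the first two claims.

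For a plan $q$, let $\omega_q=((q_0,q),\dots,(q_{n-1},q))$. Consider a state $\langle\theta,s\rangle$ with $\theta\in\Theta_t$ and $s\in(0,1)$. Choose $q\in\operatorname{dom}\theta$ and apply the last $n-t$ entries of $\omega_q$. Each of them is enabled and selects $q$, and the state arrives at $\rho(s)$. If this point lies in a root interval, repeat the procedure. At any point outside $\bigcup_iI_i$, apply $*$ forever.

The resulting input sequences are concatenations of words $\omega_q$, entered at one of $n$ positions and possibly replaced by $*$ from some time on. They have at most $n(\ell+1)|\Pi|^{\ell/n+2}$ prefixes of length $\ell$. This gives the entropy bound. $\square$

### 3.3. The entropy of an arbitrary partition

Fix an invariant partition $\mathcal C$ with time step $\tau\le\tau_0$, and fix $s\in(0,1)$. For $\theta\in\Theta_{j\tau}$ with $j<m$, start the closed loop at $\langle\theta,s\rangle$ and run it for $m-j$ iterations of $T_{\mathcal C}$. By invariance, all inputs used are enabled, so the final state is $\rho(s)$. Let $y_s(\theta)\in\Gamma^{m-j}$ be the word formed by the letters of these inputs. Let $y_s(\circ)$ be the empty word.

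**Lemma 3.** *For every $s\in(0,1)$, the set $\{y_s(\theta):\theta\in\Theta_0\}$ has at least $N^n/2$ elements.*

*Proof.* For $j\in[0;m]$ and $q\in\Pi$, put
$$L_j(q)=\{y_s(\theta):\theta\in\Theta_{j\tau},\ q\in\operatorname{dom}\theta\}.$$
We claim that, for $j<m$, every nonempty $S\subseteq\Pi$ contains a plan $p$ with
$$p^{(j)}L_{j+1}(p)\subseteq\bigcap_{q\in S}L_j(q).\tag{3}$$

Suppose not. For every $p\in S$, choose $\theta_p\in\Theta_{(j+1)\tau}$ with $p\in\operatorname{dom}\theta_p$ such that $p^{(j)}y_s(\theta_p)$ lies outside the intersection in (3). Let $\theta\in\Theta_{j\tau}$ be the tree with domain $S$ whose branch $p$ passes through $\tau-1$ trees with domain $\{p\}$ and then reaches $\theta_p$.

The first input applied at $\langle\theta,s\rangle$ selects some $p\in S$, and the next $\tau-1$ inputs must select the same $p$. Their letters therefore form $p^{(j)}$. If $j<m-1$, the state is then $\langle\theta_p,s\rangle$, and the closed loop continues as if it had been started there. In all cases,
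$$y_s(\theta)=p^{(j)}y_s(\theta_p).$$
But $y_s(\theta)\in L_j(q)$ for every $q\in S$, by definition. This contradiction proves the claim.

Apply the claim to $S=\Pi$, remove the plan obtained, and repeat. Ordering the plans by time of removal gives a linear order $\preceq_j$ on $\Pi$ such that
$$p\preceq_jq\quad\Longrightarrow\quad p^{(j)}L_{j+1}(p)\subseteq L_j(q).\tag{4}$$
Let $Y_m(q)$ consist of the empty word, and define
$$Y_j(q)=\bigcup_{p\preceq_jq}p^{(j)}Y_{j+1}(p)\qquad(j<m).$$
By backward induction and (4),
$$q^{(j)}\cdots q^{(m-1)}\in Y_j(q)\subseteq L_j(q).$$

Each family $\mathcal Y_j=\{Y_j(q):q\in\Pi\}\cup\{\emptyset\}$ is totally ordered by inclusion. For a block $b$, the set $b^{-1}Y_j(q)$ is a union of members of the finite chain $\mathcal Y_{j+1}$, and hence belongs to $\mathcal Y_{j+1}$. So the largest member of $\mathcal Y_0$ is $\tau$-monotone. It contains $\Pi$ and is contained in $\{y_s(\theta):\theta\in\Theta_0\}$. Lemma 1 completes the proof. $\square$

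*Proof of Theorem 1.* Let $\mathcal E_\ell$ be the set of words in $\Lambda^{\ell n}$ that are spelled by the first $\ell n$ closed-loop inputs from some point of $I_1\cup\dots\cup I_R$. The set $\mathcal E_0$ consists of the empty word.

Suppose that $z\in\mathcal E_\ell$ is generated from the point $x$, and choose $s\in(0,1)$ with $\rho(s)=x$. For every root $\theta$, we have $T_{\mathcal C}^m(\langle\theta,s\rangle)=x$, and so $y_s(\theta)z\in\mathcal E_{\ell+1}$. Lemma 3 gives $|\mathcal E_{\ell+1}|\ge(N^n/2)|\mathcal E_\ell|$.

A sequence of cells determines the inputs. Hence $|\mathcal W_{\ell m}(T_{\mathcal C})|\ge(N^n/2)^\ell$, and
$$\frac1\tau h^*(T_{\mathcal C})\ge\log N-\frac1n.$$
By Lemmas 1 and 2, $h_{\rm inv}(Q)=O((\log n)/n)$. Both entropy estimates follow for large $n$. If also $\log N-1/n>\log(N-1)$, then (1) and Lemma 2 give $N_{\min}(Q)=N$. $\square$

## 4. Lower bounds: uncertain case

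Let $P\subset\mathbb R^d$, $d\ge1$, be a $d$-dimensional polytope with $N$ vertices. For $0<\gamma\le1/(d+1)$, consider
$$\Sigma(P,\gamma):\qquad x_{t+1}\in\tfrac12x_t+u_t+W,\qquad W=\tfrac{1+\gamma}2P,\quad U=-\tfrac\gamma2P,\quad Q=P.$$
The case $P=[-4,4]$, $\gamma=1/2$ is [6, Ex. 2].

Let $c(P)$ be the number of centrally symmetric faces of $P$. All vertices and edges are among them.

**Theorem 2.** *Let $T\ge1$ be an integer with $(2^T-1)\gamma\le1/(d+1)$. For $\Sigma(P,\gamma)$, the set $Q$ is controlled invariant, $N_{\min}(Q)=N$, and*
$$\bar h_{\rm inv}(Q)\le\frac{\log N}T.\tag{5}$$
*Independently of $\gamma$ and $T$,*
$$h_{\rm part}(Q)\ge\log\frac{c(P)}N,\tag{6}$$
*and, if $N\ge4$,*
$$h_{\rm part}(Q)\ge\log\log N-\log\log\log N-1.\tag{7}$$
*In particular, $h_{\rm part}(Q)\ge\log(N+1)-1$ if every two vertices of $P$ are joined by an edge.*

**Remark 1.** Cyclic polytopes have this last property for all $N>d\ge4$ [13]. For them, the middle term of (2) is within one bit of the right-hand side, while the left-hand side tends to zero with $\gamma$.

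We write inputs as $u=-\frac\gamma2p$ with $p\in P$, and refer to $p$ as the input. Then
$$F(x,p)=\tfrac12(x-\gamma p)+\tfrac{1+\gamma}2P.$$
For $p\in P$ and $e\in[0,1]$, let $K(p,e)=ep+(1-e)P$. These subsets of $P$ shrink as $e$ grows. The proof of the theorem uses one lemma on the dynamics and one on partitions of polytopes.

**Lemma 4.** *The following hold for all $x,p\in P$.*

1. *$F(x,p)\subseteq P$ if and only if $x\in K(p,\gamma)$. In that case, every face containing $x$ contains $p$.*
2. *$F(x,p)\supseteq\frac12(x+P)$, and this set contains $x$.*
3. *$F(K(p,e),p)=K(p,\frac{e-\gamma}2)$ for $e\in[\gamma,1]$.*
4. *There is a vertex $v(x)$ with $x\in K(v(x),\frac1{d+1})$.*

*Proof.* Write $P=\frac{1-\gamma}2P+\frac{1+\gamma}2P$. By cancellation, $F(x,p)\subseteq P$ is equivalent to $x-\gamma p\in(1-\gamma)P$. In that case, $x$ is a convex combination of points of $P$ in which $p$ has positive weight. This proves item 1.

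Item 2 follows from $(1+\gamma)P\supseteq P+\gamma p$. Item 3 follows from $\frac{1-e}2P+\frac{1+\gamma}2P=(1-\frac{e-\gamma}2)P$. For item 4, write $x$ as a convex combination of at most $d+1$ vertices by Carathéodory's theorem, and take a vertex of largest weight. $\square$

We fix a choice of $v(x)$ for each $x\in P$.

Call a finite partition $\mathcal A$ of $P$ *anchored* if each cell $A$ can be assigned a vertex of $P$, its *anchor*, that lies in every centrally symmetric face whose center belongs to the closure of $A$. In particular, a cell whose closure contains a vertex has that vertex as its anchor. Put
$$D_0(A)=\{A'\in\mathcal A:A'\cap\tfrac12(A+P)\ne\emptyset\},\qquad\Delta=\max_A|D_0(A)|.$$

**Lemma 5.** *Every anchored partition satisfies $\Delta\ge c(P)/N$ and $\Delta^{2\Delta}\ge N$.*

*Proof.* Say that a vertex $v$ *sees* a vertex $a$ if $\frac12(v+P)$ meets a cell with anchor $a$. Each vertex sees at most $\Delta$ vertices.

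Let $E$ be a centrally symmetric face. The cell containing its center has an anchor $a\in E$. Let $v$ be the vertex of $E$ opposite to $a$. The center is $\frac12(v+a)$, so $v$ sees $a$. The pair $(v,a)$ determines $E$, which is the smallest face containing $\frac12(v+a)$. Hence $c(P)\le N\Delta$.

For the second inequality, consider the directed graph with out-neighborhoods $D_0(A)$. It has a loop at every node. Fix a vertex $v_0$ and let $A_0$ be its cell. For any other vertex $v$, the segment $[v_0,v]$ is contained in $\frac12(v_0+P)\cup\frac12(v+P)$. It therefore meets at most $2\Delta$ cells.

Since $\mathcal A$ is finite, some cell $A_v$ contains points of $[v_0,v)$ arbitrarily close to $v$. Its anchor is $v$. Thus $A_0$ and the cells $A_v$ are $N$ distinct cells.

For $x\in[v_0,v)$, the set $\frac12(x+P)$ contains the segment from $x$ to $\frac12(x+v)$. Every point of $[v_0,v)$ can be reached from $v_0$ by finitely many such moves. So there is a directed path from $A_0$ to $A_v$ that uses only cells meeting $[v_0,v]$. A shortest such path has fewer than $2\Delta$ edges, and loops extend it to a walk with exactly $2\Delta$ edges. At most $\Delta^{2\Delta}$ walks of this length start at $A_0$. $\square$

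*Proof of Theorem 2.* By Lemma 4, the input $v(x)$ is admissible at $x$, and the only admissible input at a vertex is that vertex. Hence $Q$ is controlled invariant and $N_{\min}(Q)=N$.

Put $e_j=(2^j-1)\gamma$. For each vertex $v$ and $j\in[1;T]$, assign the input $v$ to the set $A_{v,j}=K(v,e_j)$. These $NT$ sets are distinct. By Lemma 4,

- the sets $A_{v,T}$ cover $P$;
- $F(A_{v,j},v)=A_{v,j-1}$ for $j>1$;
- $F(A_{v,1},v)=P$.

So we have an invariant cover. Concatenate the words $A_{v,T}A_{v,T-1}\cdots A_{v,1}$ in all possible ways and truncate at length $\tau$. This gives a spanning set with expansion number $N^{\lceil\tau/T\rceil}$, which proves (5).

Now let $(\mathcal A,G)$ be any invariant partition. If a cell has input $p$, its closure lies in $K(p,\gamma)$. By Lemma 4, every face meeting this closure contains $p$. Any vertex of the smallest face containing $p$ can therefore serve as an anchor.

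Lemma 4 also gives $A\in D_0(A)\subseteq D(A)$. Thus every node of $\mathcal G$ has a loop, and $w^*_{\rm m}(\mathcal G)\ge\log\Delta$. Lemma 5 now yields (6), together with
$$2\Delta\log\Delta\ge\log N.$$
Let $N\ge4$. If $\Delta\le\log N$, this inequality gives $\Delta\ge\log N/(2\log\log N)$. If $\Delta>\log N$, the same bound is immediate. This proves (7).

Finally, if every two vertices are joined by an edge, then $c(P)\ge N+\binom N2=N(N+1)/2$. $\square$

## 5. Sharpness and robustness of the lower bounds

We first show that, within the family $\Sigma(P,\gamma)$ with small $\gamma$, the bound (7) is sharp up to an additive constant in the plane and up to a constant factor in dimension three.

**Proposition 1.** *There is an absolute constant $C$ with the following property. Let $N\ge4$, and let $\gamma$ be sufficiently small depending on $P$. Then $\Sigma(P,\gamma)$ satisfies*
$$h_{\rm part}(Q)\le\begin{cases}\log\log N-\log\log\log N+C&\text{if }d=2,\\12\log\log N+C&\text{if }d=3.\end{cases}$$

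*Proof.* We construct partitions that reveal the name of the required input one digit at a time as the state approaches the boundary. It suffices to bound their out-degrees.

For each face $E$, choose an affine function $s_E$ that vanishes on $E$ and is at least $1$ at all vertices outside $E$. Thus $s_E\ge0$ on $P$. Let $\bar s=\max_E\max_Ps_E$. For an integer $L\ge1$, chosen below, define the *depth*
$$t_E(x)=\Big|\Big\{t\in[1;L]:s_E(x)\le\frac{4^{-t}}{d+1}\Big\}\Big|,$$
and assume that $\gamma\bar s\le4^{-L}/(d+1)$.

Let $x,p\in P$ and $x'\in F(x,p)\cap P$. Then $s_E(x)\le2s_E(x')+\gamma\bar s$. If $t_E(x')=t\ge1$, both $s_E(x)$ and $s_E(x')$ are therefore less than $4^{-(t-1)}/(d+1)$. On the other hand, every $y\in P$ with $v(y)\notin E$ has $s_E(y)\ge1/(d+1)$. Hence
$$t_E(x')\le t_E(x)+1,\qquad\text{and}\qquad t_E(x')\ge1\ \Longrightarrow\ v(x),v(x')\in E.\tag{8}$$

*The case $d=2$.* Let $b=\lceil\sqrt{\log N}\rceil$ and $L=\lceil\log N/\log b\rceil$. Number the vertices $0,\dots,N-1$ in cyclic order, and write each number with $L$ digits in base $b$. Let $t(x)$ be the maximum of $t_E(x)$ over all edges $E$. Partition $P$ according to the word formed by the first $t(x)$ digits of $v(x)$.

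A word of length $L$ determines $v(x)$, which we use as the input. If $t(x)<L$, then $s_E(x)>\gamma\bar s$ for every edge $E$. Thus $(x-\gamma p)/(1-\gamma)\in P$ for every $p\in P$, and any input is admissible.

Consider a cell whose word has length $t$. The vertex numbers with that prefix form an interval. By (8), the word of a successor $x'$ has length at most $t+1$. If this word is nonempty, $v(x')$ lies in the interval or is one of its two cyclic neighbors. There are thus at most three possible words of each length up to $t$, and at most $b+2$ of length $t+1$. Consequently,
$$|D(A)|\le3(L+1)+b+2=O\Big(\frac{\log N}{\log\log N}\Big).$$

*The case $d=3$.* By Euler's formula, every three-dimensional polytope has a vertex of degree at most $5$. Hence every polytope of dimension at most three has a vertex that lies in at most $1+5+5+1=12$ faces.

Remove the vertices of $P$ one at a time. If $S$ is the set that remains, remove a vertex lying in at most $12$ faces of $\operatorname{conv}S$. Label each face $E$ of $P$ by the vertex $\ell(E)\in E$ that is removed last.

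Let $S$ be the set that remains just before $v$ is removed. For a face $E\ni v$, the label $\ell(E)$ is determined by $E\cap\operatorname{conv}S$, which is a face of $\operatorname{conv}S$ containing $v$. So the faces containing $v$ carry at most $12$ different labels.

Give the vertices distinct binary names of length $L=\lceil\log N\rceil$. For a vertex $z$, put
$$\hat t_z(x)=\max\{t_E(x):\ell(E)=z\}.$$
By (8) with $x'=x$, at most $12$ of these numbers are positive. For each $z$ with $\hat t_z(x)>0$, take the first $\hat t_z(x)$ bits of the name of $z$. Let $\Psi(x)$ be the set of these words.

We next find an admissible input whose full name lies in $\Psi(x)$. Fix $\lambda\in(0,1/N]$ with $N\lambda\bar s\le4^{-L}/4$. Write $x$ as a convex combination of the vertices, and let $S\ne\emptyset$ be the set of those with weight at least $\lambda$. Let $E$ be the smallest face containing $S$, and put $z(x)=\ell(E)$. Then $s_E(x)\le N\lambda\bar s$, so $\hat t_{z(x)}(x)=L$.

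The barycenter $b_S$ of $S$ lies in the relative interior of $E$. Hence $b_S\in K(z(x),\eta)$ for some $\eta>0$, and one $\eta$ serves all the finitely many sets $S$. Since $x\in K(b_S,\lambda)$, we obtain $x\in K(z(x),\eta\lambda)$. Thus $z(x)$ is admissible at $x$ whenever $\gamma\le\eta\lambda$.

Partition $P$ according to the pair $(\Psi(x),z(x))$, and use the input $z(x)$. Let $x'$ be a successor of $x$. By (8), each word of $\Psi(x')$ arises by appending one bit to the empty word or to a prefix of a word of $\Psi(x)$. There are at most $24L+2$ such words, so $\Psi(x')$ has at most $(24L+3)^{12}$ possible values. Each leaves at most $12$ choices for $z(x')$. Therefore $|D(A)|\le12(24L+3)^{12}$. $\square$

At the vertices of $P$, the system $\Sigma(P,\gamma)$ has no control authority to spare. The next result shows that the gap does not depend on this feature.

**Proposition 2.** *Let $P$, $\gamma$ and $T$ be as in Theorem 2, with $0\in\operatorname{int}P$. For every sufficiently small $\mu>0$, the following holds with $Q'=(1+3\mu)P$. Let $F'$ have nonempty compact convex values and satisfy*
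$$F'(x,p)\subseteq F(x,p)+\mu P,\qquad F(x,p)\subseteq F'(x,p)+\mu P$$
*for all $x\in Q'$ and all inputs $p\in P$. Then each $x\in Q'$ has an input $p$ with $F'(x,p)\subseteq\operatorname{int}Q'$, and the bounds (5)–(7) hold for $F'$ and $Q'$.*

*Proof.* For a vertex $v$ and $j\in[1;T]$,
$$F'(K(v,e_j)+3\mu P,\,v)\subseteq K(v,e_{j-1})+\tfrac52\mu P\subseteq\operatorname{int}Q'.$$
The sets $K(v,e_T)+3\mu P$ cover $Q'$. This proves the first claim. The proof of (5) now applies to the enlarged sets $K(v,e_j)+3\mu P$.

Let $\mu<1/2$ and $P'=(1-2\mu)P$. For $x\in P'$,
$$\tfrac12(x+P')+\mu P=\tfrac12(x+P)\subseteq F'(x,p)+\mu P.$$
By cancellation, $\frac12(x+P')\subseteq F'(x,p)$.

Take an invariant partition of $Q'$ for $F'$. Restrict it to $P'$ and rescale to obtain a partition $\mathcal A$ of $P$. By the last inclusion, every original cell meeting $P'$ has a loop, and the original maximum cycle mean is at least $\log\Delta$. It remains to show that $\mathcal A$ is anchored.

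Let $Y$ be the set of centers of centrally symmetric faces that lie in the closure of a given cell of $\mathcal A$. The input $p$ of that cell satisfies
$$F((1-2\mu)y,p)\subseteq(1+4\mu)P\qquad\text{for all }y\in Y.\tag{9}$$
If, for a fixed set $Y$, condition (9) has a solution $p\in P$ for arbitrarily small $\mu$, then by compactness it has one for $\mu=0$. By Lemma 4, the faces with centers in $Y$ then have a common point, and hence a common vertex. There are only finitely many possible sets $Y$. So $\mathcal A$ is anchored once $\mu$ is below a threshold depending only on $P$ and $\gamma$, and Lemma 5 applies. $\square$

In particular, the gap persists on $Q'$ under small changes of the system matrix, the input matrix and the convex disturbance set.

## 6. Examples

### 6.1. Scalar linear systems

Consider $x_{t+1}\in ax_t+u_t+W$ with $a\ne0$ and an interval $U$. Let $Q$ and $W$ be compact intervals of lengths $q>w$, with $Q$ controlled invariant. Put $\lambda=|a|q/(q-w)$. The volume bound [6, Thm. 7] states that $\bar h_{\rm inv}(Q)\ge\log\lambda$.

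The states $x\in\mathbb R$ with $ax+u+W\subseteq Q$ form an interval of length $q/\lambda$ that moves affinely with $u$. Since $U$ is an interval and both endpoints of $Q$ have admissible inputs, $\lceil\lambda\rceil$ of these intervals cover $Q$. Hence
$$h_{\rm part}(Q)\le\log\lceil\lambda\rceil<\bar h_{\rm inv}(Q)+1,$$
which is essentially the one-bit estimate of [6].

For an interval $P$, Lemma 5 gives $\Delta\ge3/2$, and so $\Delta\ge2$. Thus $\Sigma(P,\gamma)$ has $h_{\rm part}(Q)=1$, while $\bar h_{\rm inv}(Q)\to0$ as $\gamma\to0$. The constant $1$ is therefore optimal in dimension one. By (5) and (7), no constant can replace it in dimension two.

### 6.2. A four-dimensional linear system

Let
$$P=\operatorname{conv}\{(i,i^2,i^3,i^4):i\in[1;1023]\},\qquad\gamma=\frac1{5115}.$$
For $i\ne j$, the polynomial $(z-i)^2(z-j)^2$ defines an affine function on $\mathbb R^4$ that vanishes at the $i$-th and $j$-th points and is positive at all the others. So every two vertices are joined by an edge. Theorem 2 with $T=10$ gives
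$$\bar h_{\rm inv}(Q)<1,\qquad9\le h_{\rm part}(Q)<10.$$
A cover with $10230$ overlapping sets certifies less than one bit per step. No partition, of any size, certifies less than nine.

### 6.3. Decoupled scalar systems

For $P=[-1,1]^d$, the system $\Sigma(P,\gamma)$ consists of $d$ independent copies of one scalar system. All $3^d$ faces are centrally symmetric, and $N=2^d$. For $(2^T-1)\gamma\le1/(d+1)$, Theorem 2 gives
$$\bar h_{\rm inv}(Q)\le\frac dT,\qquad0.58\,d<d\log\tfrac32\le h_{\rm part}(Q)\le d.$$
Taking $T\ge2$ shows that the error can grow linearly with the number of subsystems, even if the partition couples them arbitrarily.

## 7. Conclusion and future work

We have determined how much the two procedures of [1] can be guaranteed to gain over counting cells. For general deterministic systems and a bounded time step, the guaranteed gain is zero. For uncertain linear systems in dimension at least four, it is less than one bit. Both statements hold even when the IE is arbitrarily small. A general error bound therefore cannot come from a better selection of the partition alone. It needs further assumptions on the system, or a larger search space such as unbounded time steps or overlapping covers.

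Two questions remain open. The proof of Theorem 1 relies on trajectories that merge, and we do not know whether it extends to systems that are invertible for each input. Proposition 1 concerns only the family $\Sigma(P,\gamma)$, and we do not know whether the error is $O(\log\log N_{\min}(Q))$ for all linear systems with convex constraints in dimensions two and three.
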